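\documentclass[fleqn,a4paper,11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newenvironment{Proof}{\noindent{\bf Proof:}}{\hfill\rule{2mm}{2mm}\par\medskip}
\newenvironment{Remark}{\par\smallskip\noindent{\bf Remark.}}{\par\medskip}

\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\TT{\mathcal{T}}

\title{Hex, symmetric noise and uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximum cluster test for objects in noisy grayscale pictures.
The uncertainty theorem of Langovoy and Wittich gives an explicit condition on
the noise and the screen size without which this test can detect nothing.

We give a short, self-contained proof of the theorem. The signs of the noise
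always contain a long path of constant sign, since the game of Hex has no draws,
and the moduli of the noise are independent of that path. A union bound finishes
the argument. The constant $1/18$ of the original statement improves to $1/3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A quick way to decide whether a noisy picture shows an object is to mark the
pixels of large intensity and to measure the largest connected group of marked
pixels. This is the maximum cluster test. Its consistency on the triangular
lattice, for nonparametric noise, was proved in \citet{LWa}. The same statistic
was studied independently on $\Z^d$ by \citet{ACG}.

In \citet{LWb}, the test was extended to objects of unknown and varying
intensity. The main result there, Theorem 4, is an \emph{uncertainty relation}.
On a screen of $N^2$ pixels, with symmetric noise $\eps$ having no atom at zero,
the test can detect a signal with signal to noise ratio $\rho$ only if
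\begin{equation}\label{original}
\frac{P(0<\eps<\rho)}{(N^2)^{1/N^2}-1}>\frac1{18}.
\end{equation}
The original proof adapts to site percolation the lower bound of \citet{AN} on
the mean cluster size, following \citet{Gri}. It combines Russo's formula with
the BK inequality, integrates the resulting differential inequality in a finite
box, and passes to the infinite lattice. It also relies on the facts that the
critical probability is $1/2$ and that the mean cluster size is infinite there.

We know of no other published proof of (\ref{original}). The closest work is the
proof of Lemma A.1 in \citet{ACG}. There, the standard thinning coupling shows
that the exponential decay rate $\zeta_p$ of the cluster size on $\Z^d$ satisfies
$\zeta_p\le\zeta_{p'}+\log(p'/p)$ for $p<p'$. One could deduce (\ref{original})
from the same inequality on the triangular lattice by quoting the existence of an
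infinite cluster for $p'>1/2$ \citep{Kes}. The work would then lie in Kesten's
theorem, for which even the short proof of \citet{BR} uses Russo--Seymour--Welsh
estimates and a sharp threshold theorem.

In the present paper, we thin a finite path whose existence is deterministic,
namely the winning path in a game of Hex. Thinning and the Hex theorem are both
classical, and the latter is the usual source of long crossings at $p=1/2$. Our
contribution is the observation that these two facts alone give the uncertainty
relation. The proof needs no correlation inequality, no differential inequality
and no theorem about the phase transition. We prove the Hex theorem as well, so
that nothing is left to a citation.

The sections are arranged in the following way. Section \ref{sec:perc} fixes the
notation for percolation, and Section \ref{sec:test} recalls the model and the
test. The uncertainty relation is Theorem \ref{uncertainty} of Section
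\ref{sec:unc}. Section \ref{sec:product} is a complement, not needed for that
theorem, which proves a product form of the relation suggested informally in
\citet{LWb}. The Hex theorem is proved in Section \ref{sec:hex} of the Appendix.

\section{Percolation on the triangular lattice}\label{sec:perc}

We write the triangular lattice $\TT$ in oblique coordinates. Its \emph{sites}
are the points of $\Z^2$, and two sites are \emph{neighbors}, joined by a
\emph{bond}, if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. A
\emph{path} is a sequence of distinct sites in which consecutive sites are
neighbors. Under $P_p$, the sites are independently black with probability $p$
and white otherwise. By $C$ we denote the connected component, or
\emph{cluster}, of black sites containing the origin. It is empty if the origin
is white.

\begin{Definition}{\bf (Decay Rate)}\label{rate}
A number $\lambda>0$ is a \emph{decay rate} for $p$ if
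\begin{equation}\label{decay}
P_p(|C|\ge n)\le e^{-n\lambda}\qquad\text{for all } n\ge1 .
\end{equation}
\end{Definition}

Every $p<1/2$ has a decay rate \citep{Kes,AN}; it is the constant $\lambda(p)$ of
\citet{LWb}. This fact serves only to set up the test. Our proofs do not use it,
and they apply to whichever decay rate has been chosen.

\begin{Proposition}{\bf (Hex Theorem)}\label{hex}
However the sites of $R_n=\{1,\dots,n\}^2$ are given signs $+$ and $-$, some path
of $n$ sites in $R_n$ has constant sign.
\end{Proposition}

\begin{Proof} This is done in Section \ref{sec:hex}. \end{Proof}

\section{Realistic pictures and the maximum cluster test}\label{sec:test}

The screen is a subgraph $\TT^{(N)}\subset\TT$ with $N^2$ sites, where $N\ge2$.
One observes
\[
Y(s)=f^{(N)}(s)+\sigma\,\eps(s),\qquad s\in\TT^{(N)},
\]
with $\sigma>0$, and tests $\mathbf H_0: f^{(N)}=0$ against
$\mathbf H_1: f^{(N)}\ne0$. For a signal with $|f^{(N)}|\le a$, the \emph{signal
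to noise ratio} is $\rho=a/\sigma$.

\medskip
\noindent{\bf Noise Properties.} The $\eps(s)$ are independent copies of a
symmetric random variable $\eps$. The moment and non-degeneracy conditions of
\citet{LWb}, and their bounded detector, play no part in our proofs.
\medskip

For a level $\tau>0$, let $T_+$ and $T_-$ be the sizes of the largest connected
subsets of $\{s:Y(s)\ge\tau\}$ and $\{s:Y(s)\le-\tau\}$. Under $\mathbf H_0$,
each of these level sets is a site percolation on the screen with parameter
\[
p_E=P(\eps\ge\tau/\sigma)\le1/2 .
\]

\begin{Definition}{\bf (The Test at Level $\tau$)}\label{test}
Fix a decay rate $\lambda$ for $p_E$ and a constant $K_0>2/\lambda$, and put
$\phi(N)=K_0\log N$. The test rejects $\mathbf H_0$ when $T_+\ge\phi(N)$ or
$T_-\ge\phi(N)$.
\end{Definition}

This is the choice of $K_0$ made in the proof of Theorem 1 of \citet{LWa} and in
equation (12) of \citet{LWb}. For a signal of strength $a$, the latter paper uses
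$\tau=a$ in the uncertainty relation and $\tau=a/2$ in the statements about
power. We allow every $\tau\in(0,a]$. Since $T_\pm\le N^2$, the test never
rejects when $\phi(N)>N^2$. As in \citet{LWb}, this is the sense in which a
signal \emph{cannot be detected}.

\section{Uncertainty}\label{sec:unc}

We have to show that $\lambda$ is small, and hence $\phi(N)$ large, when $p_E$ is
close to $1/2$.

\begin{Lemma}\label{key}
For $0\le p\le1/2$ and $n\ge1$,
\begin{equation}\label{tail}
(2p)^n\le 2n^2\,P_p(|C|\ge n).
\end{equation}
Consequently, every decay rate $\lambda$ for $p$ satisfies $2p\le e^{-\lambda}$.
\end{Lemma}

\begin{Proof}
Give each site of $\TT$ a fair random sign, and \emph{keep} each site with
probability $2p$, all independently. The set $S_+$ of kept sites with sign $+$
has the law of the set of black sites under $P_p$, and so does the set $S_-$ of
kept sites with sign $-$.

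By Proposition \ref{hex}, some path of $n$ sites in $R_n$ has constant sign.
Take the first one in a fixed ordering of the paths. This choice depends on the
signs only, so all sites of the path are kept with probability $(2p)^n$. When
that happens, one of the $n^2$ sites of $R_n$ lies in a cluster of size at least
$n$ of one of the two sets $S_+$, $S_-$. The union bound and translation
invariance give (\ref{tail}).

With (\ref{decay}), this yields $2p\le(2n^2)^{1/n}e^{-\lambda}$, and we let
$n\to\infty$.
\end{Proof}

\begin{Theorem}{\bf (Uncertainty)}\label{uncertainty}
Let the distribution function of the noise be continuous at zero. Let
$|f^{(N)}|\le a$, $\rho=a/\sigma$ and $0<\tau\le a$. Unless
\begin{equation}\label{main}
\frac{P(0<\eps<\rho)}{(N^2)^{1/N^2}-1}>\frac13 ,
\end{equation}
we have $\phi(N)>N^2$, and the test at level $\tau$ never rejects. In particular,
the signal can be detected only if (\ref{original}) holds.
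\end{Theorem}

\begin{Proof}
Put $u=(N^2)^{1/N^2}$, so that $1<u\le e^{1/e}<3/2$. Suppose that
$\phi(N)\le N^2$. Then $\lambda N^2\ge\lambda K_0\log N>\log N^2$, that is,
\begin{equation}\label{fits}
e^{-\lambda}<1/u .
\end{equation}
Symmetry and continuity at zero give $P(\eps>0)=1/2$. Using
$\tau/\sigma\le\rho$, then Lemma \ref{key}, and then (\ref{fits}), we obtain
\begin{equation}\label{chain}
P(0<\eps<\rho)\;\ge\;\frac12-p_E\;\ge\;\frac{1-e^{-\lambda}}2\;>\;
\frac{u-1}{2u}\;>\;\frac{u-1}3 .
\end{equation}
This is (\ref{main}).
\end{Proof}

\begin{Remark}
(i) The two layers of randomness in Lemma \ref{key} are already present in the
picture. The sign of $s$ is the sign of $\eps(s)$, and $s$ is kept when
$|\eps(s)|\ge\tau/\sigma$. On the screen, $S_+$ and $S_-$ are then the two level
sets examined by the test under $\mathbf H_0$.

\smallskip\noindent
(ii) Continuity at zero enters only in the first inequality of (\ref{chain}).
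Without it, $1/2-p_E\le(u-1)/3$ still forces $\phi(N)>N^2$. This contains
Proposition 2 of \citet{LWb}.

\smallskip\noindent
(iii) At one place, \citet{LWb} write the weaker requirement $K_0>1/\lambda$.
The proof covers this reading too. In place of (\ref{fits}) one has
$e^{-\lambda}<u^{-1/2}$, and (\ref{chain}) ends with
\[
\frac{1-u^{-1/2}}2=\frac{u-1}{2(u+\sqrt u)}>\frac{u-1}6 ,
\]
which still implies (\ref{original}).

\smallskip\noindent
(iv) Like the original theorem, Theorem \ref{uncertainty} is a necessary
condition for the test of Definition \ref{test}. It makes no claim about the
power of that test when (\ref{main}) holds, or about other tests.
\end{Remark}

\section{The product form of the relation}\label{sec:product}

To explain the word ``uncertainty'', \citet{LWb} argue informally that, for noise
with a smooth density, detection requires $N\rho$ to exceed a constant. This does
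not follow from (\ref{original}) or (\ref{main}), because $u-1$ is only of order
$N^{-2}\log N$. It can be proved by one further step, a change of measure along
an exploration of the cluster. The idea of this step goes back to \citet{New};
versions based on relative entropy are due to \citet{DM} and \citet{Hut}.

\begin{Proposition}\label{product}
In the setting of Theorem \ref{uncertainty}, if $\phi(N)\le N^2$, then
\[
P(0<\eps<\rho)>\frac16\sqrt{(N^2)^{1/N^2}-1}>\frac{\sqrt{2\log N}}{6N}.
\]
If moreover the noise has a density bounded by $B$, then
$N\rho>\sqrt{2\log N}/(6B)$.
\end{Proposition}

\begin{Proof}
Fix $n\ge1$ and an enumeration of $\TT$. Examine the origin, and then repeatedly
examine the first unexamined neighbor of the black sites found so far. Stop when
$n$ black sites have been found or no such neighbor is left. This decides whether
$|C|\ge n$ after at most $1+6(n-1)\le6n$ steps, and each step reads a fresh
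Bernoulli variable. Hence there is a set $A\subset\{0,1\}^{6n}$, not depending on
$p$, such that $P_p(|C|\ge n)=\mu_p(A)$, where $\mu_p$ is the Bernoulli product
measure. For $0<p<1$, inequality (\ref{tail}) at the parameter $1/2$ and the
Cauchy--Schwarz inequality give
\[
\frac1{4n^4}\le\mu_{1/2}(A)^2
\le\mu_p(A)\sum_{\xi\in\{0,1\}^{6n}}\frac{\mu_{1/2}(\xi)^2}{\mu_p(\xi)}
=\frac{P_p(|C|\ge n)}{(4p(1-p))^{6n}} .
\]
Take $p=p_E=1/2-\delta$, apply (\ref{decay}), take $n$-th roots and let
$n\to\infty$. We find
\[
e^{-\lambda}\ge(1-4\delta^2)^6\ge1-24\delta^2 ,
\]
which holds trivially for $p_E=0$ as well. By (\ref{fits}),
$24\delta^2>(u-1)/u>2(u-1)/3$, so $\delta>\sqrt{u-1}/6$. The assertions follow
from $P(0<\eps<\rho)\ge\delta$, from $u-1>\log u=2N^{-2}\log N$, and, in the case
of a bounded density, from $P(0<\eps<\rho)\le B\rho$.
\end{Proof}

\bigskip
\noindent{\bf Appendix.}

\section{The proof of Proposition \ref{hex}}\label{sec:hex}

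We follow the interface between the two signs, as in the classical argument
presented by \citet{Gale}.

Give the sign $+$ to the sites $(0,y)$, $0\le y\le n$, and the sign $-$ to the
sites $(x,0)$, $1\le x\le n$. The bonds of $\TT$ cut the square $[0,n]^2$ into
triangles. Call a bond of this square \emph{mixed} if its ends have different
signs, and \emph{link} two mixed bonds if they are sides of the same triangle.
Every triangle has zero or two mixed sides. Hence a mixed bond has one link if it
lies along the boundary of the square, and two links otherwise.

The only mixed bond along the two axes is $b_0=\{(0,0),(1,0)\}$. In a finite graph
with degrees at most two, the component of a vertex of degree one is a chain
ending at another such vertex. So the links lead from $b_0$ through a chain
$b_0,\dots,b_k$ to a bond $b_k$ along the side $x=n$ or the side $y=n$. The plus
ends of consecutive bonds belong to one triangle, so they coincide or are
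neighbors. The same is true of the minus ends.

If $b_k$ lies along $x=n$, the plus ends form a walk from $x=0$ to $x=n$. After
its last visit to $x=0$, this walk stays in $R_n$, because the other added sites
have the sign $-$. It then runs from $x=1$ to $x=n$. If $b_k$ lies along $y=n$,
the minus ends likewise give, after their last visit to $y=0$, a walk in $R_n$
from $y=1$ to $y=n$. A step changes each coordinate by at most one. In either
case, erasing loops therefore leaves a path of constant sign in $R_n$ with at
least $n$ sites, and we take its first $n$ sites.
\hfill\rule{2mm}{2mm}

\end{document}
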